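# The Cost of Unscheduled Devices in Over-the-Air Federated Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** Differentially private over-the-air federated learning (DP-OTA-FL) on static channels schedules $K$ of $N$ devices and never hears from the rest. We study the resulting optimality gap when the data are assigned to devices uniformly at random, their gradients are bounded, and the global loss is smooth and satisfies the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$. A staged schedule with per-round privacy reduces the known normalized error floor $O((1-K/N)^2)$ to $O(\min\{(1-K/N)^2,\ \kappa(1/K-1/N)\})$. Our main result is a converse for all protocols, even those that receive the scheduled losses in full. Put $k=\min\{\kappa,K\}$. If $k\ge C$ and $N\ge Kk^{C}$ for an absolute constant $C$, a gap of order $k/(K\ln^{12}k)$ is unavoidable in some dimension at most $K\exp(k^C)$. In this regime the condition number therefore multiplies the number of devices required, which does not happen for strongly convex losses. We also prove that, for every $K<N$, the floor $(1-K/N)^2$ is unavoidable up to a constant when $\kappa$ and the dimension are sufficiently large.

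## I. Introduction

Federated learning (FL) [3] trains a shared model on data that remain on edge devices. In DP-OTA-FL, the devices transmit their gradients simultaneously to a base station (BS), the channel adds them, and the receiver noise provides differential privacy (DP) [4]–[6].

Aligning the received gradients ties the signal level to the weakest transmitter. Yan *et al.* [1], [2] therefore exclude devices with poor channels. For a smooth PL loss, the bound in [1] charges a term proportional to $(1-K/N)^2$ for keeping $K$ of $N$ devices, and the schedule is designed around this term. The term allows the excluded data to be adversarial. If channel quality is unrelated to the data, the scheduled devices form a random sample, and the squared gradient error at a fixed model is only of order $1/K-1/N$. However, the models visited during training depend on that sample. The question is how many devices must be reached in order to learn well for all of them.

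For strongly convex losses, $K$ samples give a gap of order $1/K$ at any condition number [8]. Foster *et al.* [10] showed that even making the gradient small costs only logarithmic factors in smoothness when the learner sees entire convex sample losses. Stability bounds are also available when the training loss itself is PL [9]. If only the global loss is PL, as in [1], stochastic gradient descent gives order $\kappa/K$ [7]. Existing converses bound other resources: derivative queries for PL losses [11] and nonconvex losses [12], derivative queries with reusable samples [13], and channel uses [14]. Livni [15] bounds the samples needed to answer a sequence of gradient queries accurately. None of these rules out a better use of the same $K$ losses.

To our knowledge, it was not known whether the factor $\kappa$ is statistically necessary. We prove that it is, up to logarithms, for large populations in high dimension (Theorem 2). The bound allows unlimited communication and computation, and the hard losses satisfy the PL inequality at every point. We give a schedule whose floor matches it up to these logarithms (Theorem 1). We also show that the floor of [1] has the best order of any bound free of $\kappa$ and the dimension, at every participation ratio (Theorem 3).

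## II. System Model and Preliminaries

### A. Federated Learning

Device $i$ holds a differentiable data loss $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize
$$L(\boldsymbol m)=\frac\lambda2\|\boldsymbol m\|^2+\frac1N\sum_{i=1}^N f_i(\boldsymbol m),$$
where $\lambda\ge0$ is a known weight decay. Write $L^*=\min L$.

Device $i$ has power limit $P_i$ and a static channel $h_i=|h_i|e^{j\psi_i}\neq0$. A set $\mathcal K$ of $K$ devices, $1\le K<N$, is chosen from the channel conditions. The other devices never transmit.

### B. Differential Privacy

A mechanism is $(\epsilon,\xi)$-DP if replacing one sample changes the probability $p$ of any event to at most $e^\epsilon p+\xi$. Let $0<\epsilon<1$ and $\phi=\sqrt{2\ln(1.25/\xi)}$. Adding $\mathcal N(0,\sigma^2\mathbf I_d)$ to a statistic of Euclidean sensitivity at most $\epsilon\sigma/\phi$ is $(\epsilon,\xi)$-DP [6, Theorem A.1].

## III. DP-OTA-FL with Staged Admission

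As in [1], set
$$\theta=\min\Big\{\min_{i\in\mathcal K}|h_i|\sqrt{P_i},\ \frac{\epsilon\sigma}{2\phi}\Big\}.$$
The constants $\varpi,\zeta,\varrho,\kappa$ are defined in Section IV. To aggregate with weights $0\le\omega_i\le\omega$, device $i$ sends $e^{-j\psi_i}\theta\omega_i\nabla f_i/(\omega|h_i|\varpi)$. The BS receives
$$\boldsymbol y=\frac{\theta}{\omega\varpi}\sum_{i\in\mathcal K}\omega_i\nabla f_i(\boldsymbol m)+\boldsymbol r,\qquad \boldsymbol r\sim\mathcal N(0,\sigma^2\mathbf I_d).\tag{1}$$
A *step* averages $I$ repetitions of (1) into $\bar{\boldsymbol y}$ and updates $\boldsymbol m\leftarrow\boldsymbol m-\tau(\lambda\boldsymbol m+\omega\varpi\bar{\boldsymbol y}/\theta)$.

Given $T$ rounds, put $K_0=\min\{K,N-K\}$, $J=\lceil2\kappa\ln N\rceil$ and $I=\lfloor T/(3J)\rfloor$. Training starts at $\boldsymbol m=0$.

*Warm-up:* Admit $K-K_0$ scheduled devices, each with weight $\omega=1/N$. Take $J$ steps with $\tau=1/\zeta$. If $K_0\le2\kappa$, stop.

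*Admission:* Put $J'=\min\{J,\lfloor K_0/2\rfloor\}$ and $b=\lfloor K_0/(2J')\rfloor$, and take $2J'$ further steps. Before a step, let $U$ count all devices not yet admitted, including those outside $\mathcal K$. The admitted devices use weight $1/N$. The next $b$ scheduled devices use weight $\omega=U/(Nb)$ and are then admitted. The first $J'$ steps use $\tau=1/\zeta$. The remaining steps use $\tau_t=2/(\varrho(t+2\kappa))$ for $t=0,\dots,J'-1$.

Each new batch thus stands in for every device that has not yet influenced the model. This is a batched form of Raj's survey estimator [23].

## IV. Privacy and Convergence Analysis and Converse Bounds

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### A. Privacy and Convergence Analysis

*1) Assumptions:*

**Assumption 1.** $\|\nabla f_i(\boldsymbol m)\|\le\varpi$ for all $i$ and $\boldsymbol m$.

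**Assumption 2.** $L$ is $\zeta$-smooth, that is, $\nabla L$ is $\zeta$-Lipschitz.

**Assumption 3.** $\|\nabla L(\boldsymbol m)\|^2\ge2\varrho(L(\boldsymbol m)-L^*)$ for all $\boldsymbol m$. Put $\kappa=\zeta/\varrho\ge1$.

**Assumption 4.** The $N$ losses are assigned to the devices by a uniformly random permutation, independent of the channels.

Assumptions 1–3 follow [1]. We keep the weight decay outside Assumption 1 because a smooth PL function with bounded gradient on all of $\mathbb R^d$ is constant.

*2) Privacy analysis:*

**Lemma 1.** Under Assumption 1, each round of staged admission meets the power limits and is $(\epsilon,\xi)$-DP given the preceding rounds.

*Proof:* The contribution of one device to (1) has norm at most $\theta$. Its transmit power is therefore at most $\theta^2/|h_i|^2\le P_i$, and the sensitivity is at most $2\theta\le\epsilon\sigma/\phi$. ∎

As in [1], this is a per-round guarantee. The privacy loss accumulates over rounds.

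*3) Convergence analysis:*

**Theorem 1.** Under Assumptions 1–4, if $T\ge3J$, the output of staged admission satisfies
$$\mathbb E[L(\hat{\boldsymbol m})-L^*]\le\frac{C\varpi^2}{\varrho}\left[\min\Big\{\Big(1-\frac KN\Big)^2,\ \kappa\Big(\frac1K-\frac1N\Big)\Big\}+\frac{J^3d\sigma^2}{TK^2\theta^2}\right].$$

*Proof:* See Appendix A. ∎

The last term vanishes as $T$ grows. The first term is the floor caused by scheduling.

### B. Converse Bounds for Device Scheduling

A *protocol* is now any measurable randomized map from the complete functions $(f_i)_{i\in\mathcal K}$ to a model. This includes every interactive scheme over every channel. Define
$$\mathcal E(K,N,\kappa)=\sup_{d,\lambda}\ \inf_{\text{protocol}}\ \sup_{f_1,\dots,f_N}\ \frac{\varrho}{\varpi^2}\,\mathbb E[L(\hat{\boldsymbol m})-L^*]$$
under Assumptions 1–4. Rescaling the loss and the model shows that $\varpi,\zeta,\varrho$ enter only through $\kappa$.

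**Theorem 2.** There are absolute constants $c,C$ with the following property. If $k=\min\{\kappa,K\}\ge C$ and $N\ge Kk^C$, then
$$\frac{c}{\ln^{12}k}\min\Big\{1,\frac\kappa K\Big\}\le\mathcal E(K,N,\kappa)\le C\min\Big\{1,\frac\kappa K\Big\}.$$
The lower bound holds in a dimension at most $K\exp(k^C)$. It also holds if the protocol receives $K$ independent uniform draws from the $N$ losses.

*Proof:* See Appendix B. ∎

**Remark 1.** Suppose that $L$ is $\varrho$-strongly convex and the channel is noiseless. Admit one device per step from the start, and project onto the ball of radius $\varpi/\lambda$, which contains the minimizer. The gradient estimates are unbiased and have norm at most $2\varpi$. The step sizes and averaging of [8] then give a gap of at most $8\varpi^2/(\varrho(K+1))$. Theorem 2 thus separates PL losses from strongly convex ones by a factor nearly linear in $\min\{\kappa,K\}$.

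The proof hides the minimizers at the leaves of a tree. Passing a node requires selecting large entries of a hidden array and declaring their mean. A selection made from the scheduled data is biased upward on those data. A correct declaration must therefore contradict at least one scheduled device, which then has no information below that edge. This argument is inspired by fingerprinting in adaptive data analysis [16]–[18]. Here it must also withstand a learner that sees all branches in advance.

The remaining work is to turn the tree into a smooth loss that is PL everywhere. This draws on the chain functions of [19], the idea of embedding trees in Euclidean space with logarithmic loss [20], and two-out-of-three error correction [21].

The next result needs no restriction on $K/N$. Its proof uses replicated secret sharing [22].

**Theorem 3.** For all $1\le K<N$ there is a finite $\kappa_0(N,K)$ such that, for $\kappa\ge\kappa_0(N,K)$,
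$$c\,(1-K/N)^2\le\mathcal E(K,N,\kappa)\le C\,(1-K/N)^2.$$

*Proof:* See Appendix C. ∎

**Remark 2.** Both converses concern the scheduling floor and use very high dimension. We do not claim that the noise term in Theorem 1 is optimal. The exact dependence on $\kappa$ when $N<Kk^C$, for example when $K=N/2$, remains open.

## V. Conclusion

Under random assignment and the PL condition, the dimension-free scheduling floor of a sufficiently large population is $\min\{1,\kappa/K\}$ up to logarithms, provided $\kappa$ and $K$ exceed an absolute constant. Staged admission attains this floor. Additional power, rounds or computation on the same devices cannot lower it by more than logarithmic factors in the worst case.

## Appendix A: Proof of Theorem 1

Put $p=(N-K+K_0)/N\le2(1-K/N)$. Then $p\ge 2/N$, $p/K_0\le2/K$, and $p^2/K_0\le4(1/K-1/N)$.

In the admission phase, $b\ge K_0/(4J')$. Hence every step has $\omega\le8J/K$. The channel noise in a step therefore has mean square at most
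$$\frac{\omega^2\varpi^2d\sigma^2}{I\theta^2}\le v_0:=\frac{CJ^3\varpi^2d\sigma^2}{TK^2\theta^2}.$$

Let $\delta$ denote the expected gap. Initially $\delta\le\varpi^2/(2\varrho)$, by Assumptions 1 and 3. A step of size $1/\zeta$ with gradient error $\boldsymbol e$ gives
$$\delta^+\le(1-1/\kappa)\delta+\mathbb E\|\boldsymbol e\|^2/(2\zeta),$$
as in [1]. The warm-up bias is at most $p\varpi$, so that phase ends with $\delta_1\le(p^2\varpi^2+v_0)/\varrho$. This proves the theorem when $K_0\le2\kappa$.

In an admission step, condition on the admitted losses and the past noise. The new batch is then a uniform sample of the remaining losses. The gradient estimate is thus unbiased, with variance at most $v=p^2\varpi^2/b+v_0$. For $\tau\le1/\zeta$, Assumptions 2 and 3 give
$$\delta^+\le(1-\varrho\tau)\delta+\zeta\tau^2v/2.$$

The first $J'$ steps leave a gap of at most $e^{-J'/\kappa}\delta_1+v/(2\varrho)$. In the remaining steps, with $a=t+2\kappa$, we have $a^2\delta^+\le(a-1)^2\delta+2\kappa v/\varrho$. Telescoping bounds the final gap by
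$$e^{-J'/\kappa}\delta_1+\frac{3\kappa v}{\varrho J'}.$$
Finally, $e^{-J'/\kappa}\le3\kappa/K_0$, $J'\ge2\kappa/3$ and $bJ'\ge K_0/4$. The gap is therefore at most $C(\kappa p^2\varpi^2/K_0+v_0)/\varrho$, as required. ∎

## Appendix B: Proof of Theorem 2

The upper bound follows from Theorem 1 as $T\to\infty$. Symbols introduced below are local to the remaining appendices.

Write $y=y_+-y_-$ for the positive and negative parts of a vector, and set
$$\Pi(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad g(y)=\frac{\|y_+\|^2}{1+\|y_+\|^2}.$$
Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Let $[t]_0^1$ denote $t$ clipped to $[0,1]$.

Fix a sufficiently large integer $n$, and put
$$\ell=\lceil100\log_2n\rceil,\quad r=2\cdot9^\ell,\quad w=n^{-23},\quad R=n\ell^6,\quad q=n^{C_1},$$
where $C_1$ is a large absolute integer.

### A. The Tree

For $0\le i\le\ell$, a *register* of level $i$ is a sequence of $3^i$ distinct elements of $\{1,\dots,r\}$. Let $n_i$ be the number of these registers. Each register has its own set of *records*:

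- The records of the level-0 register $(j)$ are the $q$ cells in row $j$ of an $r\times q$ table.
- A register of level $1\le i\le\ell$ splits into three consecutive *parts* of level $i-1$. A record chooses two parts and one record of each. It thus names $2^i$ distinct cells.
- Level $\ell+1$ has one register for each level-$\ell$ register $B$, with $B$ as its only part. Its records are the pairs $(a,\gamma)$, where $a$ is a record of $B$ and $\gamma\in\{1,1+w,\dots,4\}$. Put $n_{\ell+1}=n_\ell$.

Each part of a uniformly random register is uniform on its own level.

Take a tree of depth $n$ in which the children of each internal node are indexed by all records of level $\ell+1$. The model $x$ has one coordinate for each pair of an internal node and a record of any level. The coordinates of level $\ell+1$ correspond to the non-root nodes $v$ and are written $x_v$. Set $x_{\rm root}=1$, a constant. The dimension $d_0$ satisfies $\ln d_0\le n^C\ln q$, with $C$ independent of $C_1$.

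An *array* $u$ assigns a real $r\times q$ table $u_v$ to each internal node. The *score* $\mu_v(a)$ is the mean of $u_v$ over the cells named by $a$. The edge $(a,\gamma)$ leaving $v$ has *defect* $|\mu_v(a)-\gamma|/w$.

Let $e(v)$ be the largest defect on the path to $v$, with $e({\rm root})=0$. Writing $|v|$ for the depth, define the *rank*
$$D(v)=|v|-n\,(e(v)-2|v|)_+ .$$
Two properties follow directly:

**(R1)** If $D(v)>-1$ and the edge to a child $v'$ has defect at most 2, then $D(v')=|v|+1\ge D(v)+1$.

**(R2)** If $e(v)>3n$, then $v$ and all its descendants have rank at most $-2$.

Give the coordinate $(v,a)$ of level $i\le\ell$ the weight
$$W=\big[\,i+1-(\ell+1)\,{\rm dist}(\mu_v(a),[2,3])\,\big]_0^1 .$$
At level $\ell+1$, use $W=[2-\text{defect}]_0^1$. We regard $W$ as a diagonal operator. By convexity of the distance, combining two records of positive weight gives a record of weight 1.

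Define $\Lambda$ from level $\ell$ to level $\ell+1$ by $(\Lambda y)(a,\gamma)=(1-\text{defect})_+\,y(a)$. It is a contraction whose image is supported on coordinates of weight 1. A level-$\ell$ record of positive weight has score in $(1,4)$. Hence $\|\Lambda y\|^2\ge\|y\|^2/2$ whenever $y$ is supported on positive weights.

### B. The Loss

Let $P_sx$ be the vector of node coordinates, including the root, with entries of rank at most $s$ set to zero. Let $P'_sx$ retain only its leaves. Put $M_s=\sqrt{1+\|P_sx\|^2}$ and
$$\Gamma=-\ln\int_0^\infty e^{-s-M_s}ds,\qquad Z=\int_{-2}^{-1}\sqrt{1+\|P'_sx\|^2}\,ds.$$
Let $\pi(s)=e^{\Gamma-s-M_s}$, a probability density on $[0,\infty)$, and define
$$\alpha=\mathbb E_\pi\,\Pi(P_{s-1}x),\qquad\|\alpha\|\le1.$$
Jensen's inequality and the identity $M_s=1$ for $s\ge n$ give
$$\mathbb E_\pi M_s\le\Gamma\le n+1.\tag{2}$$

For an internal node $v$ with $\alpha_v\ne0$ and a register $B$ of level $i$, let $x_{v,B}$ be the corresponding block. Put $y_B=\sqrt{n_i}\,Wx_{v,B}/|\alpha_v|$. Define a vector $S_B$ on the records of $B$ by
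$$S_B=\begin{cases}q^{-1/2}\mathbf 1,&i=0,\\ \bigoplus_{j<j'}\Pi(y_{B_j})\otimes\Pi(y_{B_{j'}}),&1\le i\le\ell,\\ \Pi(\Lambda y_{B_1}),&i=\ell+1,\end{cases}$$
where the $B_j$ are the parts of $B$. For $i\ge1$, $S_B$ is supported on coordinates of weight 1. With $\mathbb E_B$ the average over the registers of level $i$, set
$$Q_v=\alpha_v^2\sum_{i=0}^{\ell+1}\mathbb E_B\,g(y_B+S_B/10),\qquad Q=\sum_vQ_v,$$
where $Q_v=0$ if $\alpha_v=0$.

The term $\Gamma$ rewards mass on nodes of high rank, $Q$ starts mass on their children, and $Z$ rewards valid leaves. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $\|x\|\le n^2$ and to 0 for $\|x\|\ge2n^2$, with first and second derivatives $O(n^{-2})$ and $O(n^{-4})$. The loss of the array $u$ is $F_u=\psi(H)$, where
$$H=3n+\frac{\|x\|^2}{2R}+5\sqrt{1+\|x_-\|^2}-\chi\,(\Gamma+Z+\ell^{-2}Q).$$

**Lemma 2.** For every array $u$:

1. $Q$ is a function of $(\alpha,Wx,\Lambda Wx)$ that does not otherwise depend on $u$. This function is $C\ell$-Lipschitz on $\|\alpha\|\le1$.
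2. $0\le Q\le\ell+2$, $\|\nabla Q\|\le C\ell$ and $|\langle\nabla Q,x\rangle|\le C\ell n$.
3. The part of $\partial Q/\partial x_v$ that passes through $\alpha$ is at most $C\ell|x_v|$ in absolute value.
4. $F_u$ is $C$-smooth and $\|\nabla F_u-x/R\|\le C$.

*Proof:* Each summand of $Q_v$ has the form $t^2\tilde g(Y/|t|)$. Here $t=\alpha_v$, the vector $Y$ lists at most four blocks of $\sqrt{n_i}Wx$ or $\sqrt{n_\ell}\Lambda Wx$, and $\tilde g$ does not depend on $u$.

For $j=1,2$, the $j$th derivatives of $\Pi$ and $g$ are $O((1+\|y\|)^{-j})$ and $O((1+\|y_+\|)^{-j})$, respectively. Those of $g$ involve only positive entries. By the chain rule, the six quantities
$$\tilde g,\quad\nabla\tilde g,\quad\nabla^2\tilde g,\quad\langle\nabla\tilde g,y\rangle,\quad(\nabla^2\tilde g)y,\quad y^{\mathsf T}(\nabla^2\tilde g)y$$
are bounded, with second derivatives taken almost everywhere.

For $t>0$, the first derivatives of the summand are $t\nabla\tilde g$ and $t(2\tilde g-\langle\nabla\tilde g,y\rangle)$. Its second derivatives are linear combinations of the six quantities. Hence the summand has gradient $O(|t|)$ and is $C$-smooth, also across $t=0$. Its derivative in the direction $Y$ is $O(t^2)$. Summing, and using the uniformity of parts, proves item 1. It also shows that the function in item 1 is $C\ell$-smooth, with derivative $O(\ell|\alpha_v|)$ in $\alpha_v$.

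Each $M_s$ is 1-Lipschitz and 1-smooth. Thus $\Gamma$ and $Z$ are 1-Lipschitz, and $\Gamma$, $Z$, $\ln\pi(s)$ and $\alpha$ have bounded first and second derivatives in $x$. By (2), the derivative of $\alpha$ in the direction $x$ has norm at most $C+2\mathbb E_\pi M_s\le Cn$. This proves item 2.

Write $\alpha_{v'}=\omega_{v'}x_{v'}$, where $\omega_{v'}=\mathbb E_\pi[\mathbf 1\{D(v')>s-1\}/M_{s-1}]\le1$. Differentiation gives $|\partial\omega_{v'}/\partial x_v|\le2\omega_{v'}|x_v|$. Together with $\|\alpha\|\le1$, this proves item 3.

Finally, $H$ is $C$-smooth and $\|\nabla H-x/R\|\le C$. Since $Z\le1+\|x\|$, the inequality $H\le1$ forces $\|x\|\le2R$, where $\nabla H$ is bounded. Item 4 follows. ∎

### C. The PL Inequality

Call $u$ *rich* if every row of every table has at least $q/100$ entries in $[2,3]$. Let $I_v$ be the set of coordinates $(v,a)$ of positive weight, and let $I_v^+$ be those among them of level $\ell+1$.

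**Lemma 3.** Let $u$ be rich. With $\alpha$ held fixed, $\nabla Q_v=G_v+G'_v$, where both vectors are supported on $I_v$, $G_v\ge0$, and $\|G'_v\|\le0.4\|G_v\|$. Moreover,
$$\alpha_v^2\le C\big(\|G_v\|^2+\|x_-|_{I_v}\|^2+\|x|_{I_v^+}\|^2\big).\tag{3}$$

*Proof:* Assume $\alpha_v\neq0$, and put $g_B=W\nabla g(y_B+S_B/10)\ge0$. Let $G_v$ be the derivative with all $S_B$ also held fixed. Its blocks are $|\alpha_v|n_i^{-1/2}g_B$, so
$$\|G_v\|^2=\alpha_v^2\sum_i\mathbb E_B\|g_B\|^2.$$
The map $(y_B)\mapsto(S_B)$ is $\sqrt{12}$-Lipschitz in the norm $(\sum_i\mathbb E_B\|\cdot\|^2)^{1/2}$. Its variations are supported on coordinates of weight 1. Hence the remainder satisfies $\|G'_v\|\le(\sqrt{12}/10)\|G_v\|$.

For (3), it suffices to treat the case $\|G_v\|^2+\|x_-|_{I_v}\|^2\le c_0\alpha_v^2$, with $c_0$ a small constant. Call $B$ *empty* if $\|y_B\|<1$. Call it *fed* if it has level 0, or has at least two nonempty parts, or has level $\ell+1$ and a nonempty part.

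If $B$ is fed, the restriction of $S_B$ to weight 1 has norm at least $1/10$. If $B$ is empty, then $\nabla g(y_B+S_B/10)\ge(y_B+S_B/10)_+/3$ entrywise. We also have
$$(S_B)_+/10\le(y_B+S_B/10)_++(y_B)_-,\qquad\|(S_B)_-\|\le2\sum_j\|(y_{B_j})_-\|.$$
Every register that is both empty and fed therefore satisfies
$$1/10\le30\|g_B\|+10\|(y_B)_-\|+2\sum_j\|(y_{B_j})_-\|.$$
By Markov's inequality, such registers form a fraction at most $Cc_0\le1/50$ of each level.

Let $p_i$ be the fraction of empty registers at level $i$. Two independent uniform registers of level $i-1<\ell$ are disjoint with probability at least $1/2$. Conditioned on this, they are distributed as two parts of a uniform register of level $i$. Thus
$$p_0\le1/50,\qquad p_i\le1/50+6p_{i-1}^2\quad(1\le i\le\ell).$$
Induction gives $p_\ell\le1/25$, and then $p_{\ell+1}\le1/50+p_\ell<1/2$. Therefore $\|x|_{I_v^+}\|^2\ge\alpha_v^2/2$. ∎

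**Lemma 4.** If $u$ is rich, then $\min F_u=0$ and $\|\nabla F_u\|^2\ge cF_u/R$ everywhere.

*Proof:* We show that $\|\nabla H\|^2\ge c(1+H)/R$ wherever $H>0$. This gives the stated inequality. Applying that inequality at a minimizer of the coercive function $F_u$ gives $\min F_u=0$.

*Step 1: large $x$.* If $\|x\|\ge n^2$, then $\|\nabla H\|\ge\|x\|/(2R)$ and $1+H\le C\|x\|^2/R$, which suffices.

If $4n\ell^3\le\|x\|\le n^2$, use $\langle\nabla\Gamma,x\rangle\le\Gamma$ from (2), the bound $\langle\nabla Z,x\rangle\le Z$, and Lemma 2. They give
$$\langle\nabla H,x\rangle\ge H+\frac{\|x\|^2}{2R}-4n\ge H+\frac{\|x\|^2}{4R}.$$
Hence $\|\nabla H\|^2\ge\max\{H,n\}/R$.

Now let $\|x\|\le4n\ell^3$. If $\|x_-\|\ge1$, the gradient of $5\sqrt{1+\|x_-\|^2}$ has norm at least $3.5$. Then $\|\nabla H\|\ge1$, while $H\le CR$.

Otherwise $H\le12n$, and it suffices to prove $\|\nabla H\|>\ell^{-3}$. Suppose that this fails. Then
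$$E:=\frac xR-\nabla H=\nabla\Gamma+\nabla Z+\beta x_-+\ell^{-2}\nabla Q$$
has norm at most $5\ell^{-3}$, where $\beta=5/\sqrt{1+\|x_-\|^2}\ge3.5$.

*Step 2: averages of truncations.* For a vector $y$ on the nodes, define
$$y_v^*=y_v\Big(1+\sum_{D(v')\ge D(v)}y_{v'}^2\Big)^{-1/2}.$$
Comparison with an integral gives $\|y^*\|^2\le\ln(1+\|y\|^2)$. For every $s$ and $v$, we have $\Pi(P_sy)_v\,y^*_v\ge\Pi(P_sy)_v^2$. Suppose $\|y\|\le n^2$. By the Cauchy–Schwarz inequality, every node set $V$ and every distribution of $s$ satisfy
$$\big\|\mathbb E\,\Pi(P_sy)|_V\big\|\ge c\,\ell^{-1/2}\,\mathbb E\big\|\Pi(P_sy)|_V\big\|^2.\tag{4}$$

*Step 3: locating the mass.* We have $\nabla\Gamma=\mathbb E_\pi\Pi(P_sx)$ and $\nabla Z=\int_{-2}^{-1}\Pi(P'_sx)\,ds$. Both multiply the node coordinates by numbers in $[0,1]$. Write their sum as $(m_vx_v)$ with $0\le m_v\le2$. Since $m_vx_v+\beta(x_v)_-\ge m_v|x_v|/2$, the bound on $E$ and Lemma 2 give
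$$\|\nabla\Gamma\|\le C/\ell,\qquad\|\nabla Z\|\le C/\ell.$$

Let $s_0=\sup\{s:\|P_sx\|\ge1\}$. The root ensures $s_0\ge0$. By (4), for large $n$,
$$\pi([0,s_0))\le1/2,\qquad\|P'_{-1}x\|\le1/2.$$
For $s>s_0$ we have $1\le M_s\le\sqrt2$. Each of the intervals $(s_0,s_0+\frac12)$ and $(s_0+\frac12,s_0+1)$ therefore has $\pi$-probability at least $c$. The first interval shows that $m_v\ge c$ whenever $D(v)>s_0+\frac12$.

Let $V$ be the set of internal nodes of rank greater than $s_0-\frac12$. For $s$ in the second interval, $\|P_{s-1}x\|\ge1$, and its part outside $V$ has norm at most $1/2$. Thus $\|\Pi(P_{s-1}x)|_V\|^2\ge3/8$, and (4) gives
$$\sum_{v\in V}\alpha_v^2\ge c/\ell.\tag{5}$$

*Step 4: contradiction.* Restrict all vectors to $\bigcup_{v\in V}I_v$, and put $G=\sum_{v\in V}G_v$ and $G'=\sum_{v\in V}G'_v$. By (R1), the node coordinates in this set have rank greater than $s_0+\frac12$. Item 3 of Lemma 2 then gives
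$$E=Y+\ell^{-2}G',\qquad Y=m'x+\beta x_-+\ell^{-2}G,$$
where the diagonal multiplier $m'$ lies in $[c,2.5]$ on node coordinates and is zero elsewhere.

Entrywise, $Y\ge m'x_++x_-+\ell^{-2}G\ge0$. Lemma 3 gives $\|\ell^{-2}G'\|\le0.4\|Y\|$, so $\|Y\|\le10\ell^{-3}$. Hence $\|G\|\le10/\ell$. The restrictions of $x_-$ and of the node coordinates have norm $O(\ell^{-3})$. Summing (3) over $V$ yields $\sum_{v\in V}\alpha_v^2\le C/\ell^2$, which contradicts (5). ∎

### D. A Group of Devices

Let $N_0\ge n^{C_2}$, where $C_2$ is a large constant, and put $N_1=\lceil N_0/n^2\rceil$. Draw $u$ with independent $\mathcal N(0,1)$ entries. For $j\le N_0-N_1$, obtain $z_j$ by adding independent $\mathcal N(0,n^{-20})$ noise to each entry of $u$.

The group consists of the *ordinary* losses $F_{z_j}$, with mean $\bar F$, and $N_1$ *correcting* losses equal to
$$\bar F+(N_0/N_1)(F_u-\bar F).$$
The mean of the group is exactly $F_u$.

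**Lemma 5.** With probability at least $0.99$, $u$ is rich and every loss $F$ in the group satisfies $\|\nabla F-x/R\|\le C$ everywhere.

*Proof:* A standard Gaussian lies in $[2,3]$ with probability greater than $1/50$. Recall that $\ln d_0\le n^C\ln q$. For large $C_1$ and $C_2$, Hoeffding's inequality, the chi-square tail bound and a union bound give the following with probability at least $0.99$. The array $u$ is rich, and for every node and every record of level $i\le\ell$,
$$\operatorname{avg}_j\,(\mu^j_v(a)-\mu_v(a))^2\le2n^{-20}2^{-i}.\tag{6}$$
A superscript $j$ denotes a quantity computed from $z_j$.

Fix $x$ with $\|x\|\le2n^2$. Outside this ball all losses coincide. By (6), the average error in each defect is at most $2n^{-37}$. Hence $\operatorname{avg}_j|D^j(v)-D(v)|\le2n^{-35}$. Put $\Delta_j=\int_{-2}^n\|P_s^jx-P_sx\|\,ds$. Then
$$\Delta_j^2\le(n+2)\sum_vx_v^2\,|D^j(v)-D(v)|,$$
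so $\operatorname{avg}_j\Delta_j\le Cn^{-15}$.

Every convex combination of $M_s$ and $M_s^j$ is nonincreasing in $s$, so its associated density $\pi$ is at most 1. Differentiating along this interpolation gives $|\Gamma^j-\Gamma|\le\Delta_j$ and $\|\pi^j-\pi\|_1\le2\Delta_j$. Consequently $\|\alpha^j-\alpha\|\le3\Delta_j$. Also, $|Z^j-Z|\le\Delta_j$.

The weights of levels up to $\ell$ are $(\ell+1)$-Lipschitz in the score. The weights of level $\ell+1$ and the columns of $\Lambda$ are $(2/w)$-Lipschitz in a score of level $\ell$. Thus (6) gives
$$\operatorname{avg}_j\big(\|W^jx-Wx\|+\|\Lambda^jW^jx-\Lambda Wx\|\big)\le C\ell n^{-8}.$$

Item 1 of Lemma 2 now shows that $|\bar F-F_u|\le Cn^{-8}$ everywhere. This difference is $C$-smooth, so its gradient has norm at most $Cn^{-4}$. The claim follows from $N_0/N_1\le n^2$ and item 4 of Lemma 2. ∎

**Lemma 6.** Let $\hat x$ be computed from a fixed set of at most $n-1$ ordinary losses and independent randomness. Then $F_u(\hat x)\ge n$ with probability at least $0.99$.

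*Proof:* Let $A_v$ be the set of observed indices $j$ with $e^j(v)\le3n$. These sets shrink along each path. By (R2), the observed losses are determined by the tables
$$\mathcal V=\{z_{j,v}:v\text{ internal},\ j\in A_v\}.$$

Reveal these tables one depth at a time. Each $A_v$ is determined by tables already revealed, and different nodes carry independent Gaussian variables. Given $\mathcal V$, the entries of $u_v$ are therefore independent Gaussians of variance at most 1, and
$$\mathbb E[u_v\mid\mathcal V]=\frac{\sum_{j\in A_v}z_{j,v}}{|A_v|+n^{-20}}.$$

Fix $\mathcal V$ and any leaf. Its path has $n$ edges, while $|A_{\rm root}|\le n-1$. Hence some edge $(a,\gamma)$ from $v$ to $v'$ has $A_v=A_{v'}$. Every $j\in A_v$ then satisfies $\mu_v^j(a)\le\gamma+3nw$. Since $\gamma\ge1$,
$$\mathbb E[\mu_v(a)\mid\mathcal V]\le\gamma+3nw-n^{-21},\qquad\operatorname{Var}(\mu_v(a)\mid\mathcal V)\le2^{-\ell}\le n^{-100}.$$
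By (R2), the leaf can have true rank greater than $-2$ only if $\mu_v(a)\ge\gamma-3nw$. This requires a deviation of at least $n^{-21}/2$. By Chebyshev's inequality, its conditional probability is at most $4n^{-58}$.

If $\|\hat x\|\le2n^2$, it follows that
$$\mathbb E\big[\|P'_{-2}\hat x\|^2\mid\mathcal V,\hat x\big]\le16n^{-54}.$$
Thus $Z(\hat x)\le2$ with probability at least $0.99$. In that case (2) gives $H(\hat x)\ge2n-4$. If $\|\hat x\|>2n^2$, then $H(\hat x)\ge3n$. Either bound gives $F_u(\hat x)\ge n$. ∎

### E. Completion of the Proof

Choose $n=\lfloor c_2k/\ln^6k\rfloor$, with $c_2$ a small constant. Put
$$M=\lceil10K/n\rceil\le11K/n,\qquad N_0=\lfloor N/M\rfloor,\qquad a=N_0/N\ge1/(2M).$$
The hypotheses ensure that $n$ is large and that $N_0\ge n^{C_2}$.

Draw $M$ independent groups acting on disjoint blocks $x^{(1)},\dots,x^{(M)}$ of the model. If the conclusion of Lemma 5 fails for a group, replace all its losses by $\|x\|^2/(2R)$. Denote the resulting group means by $F^{(g)}$.

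A loss $F$ in group $g$ gives the data loss $F(x^{(g)})-\|x^{(g)}\|^2/(2R)$. The remaining $N-MN_0$ data losses are zero. With $\lambda=a/R$,
$$L=a\sum_{g=1}^MF^{(g)}(x^{(g)}),\qquad L^*=0.$$
By Lemmas 2, 4 and 5, Assumptions 1–3 always hold with $\varpi=C$, $\zeta=Ca$ and $\varrho=ca/R$. The condition number is at most $CR\le\kappa$ when $c_2$ is small. The dimension is $Md_0\le K\exp(k^C)$.

Fix $g$. The expected number of its scheduled losses is $Ka\le n/10$. With probability at least $0.85$, fewer than $n$ are scheduled and none of them is correcting.

Condition on such an assignment and on the other groups. Apply Lemma 6 to the output that the protocol would give on the unreplaced ordinary losses of group $g$. On the event of Lemma 5, this is its actual output. Therefore $F^{(g)}(\hat x^{(g)})\ge n$ with probability at least $1/2$.

Summing over $g$ gives $\mathbb E L(\hat{\boldsymbol m})\ge n/4$, so some fixed population has at least this expected gap. Hence
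$$\mathcal E(K,N,\kappa)\ge\frac{c\,an}{R}\ge\frac{c\,n}{K\ell^6}\ge\frac{c\,k}{K\ln^{12}k}.$$
The sampling entered only through expected counts and its independence of the arrays. The proof therefore also covers independent draws. ∎

## Appendix C: Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, keep the functions $\Pi$, $g$ and $\psi$. Put $\bar K=N-K$ and $n=\binom NK$.

*The common term.* Use one coordinate for each non-root node of a binary tree of depth $n$. Let $x^t$ be the block at depth $t$. Put $a_t=2^{t-n}$ and $x^0=a_0$. Let $U$ copy each entry to its two children, and define
$$y_t=\frac{x^t}{a_t}+\frac1{10}U\,\Pi\Big(\frac{x^{t-1}}{a_{t-1}}\Big),\qquad\Gamma^2=a_0^2+\sum_{t=1}^{n-1}a_t^2g(y_t)+\|(y_n)_+\|^2.$$

Since $\sqrt g$ is 1-Lipschitz, $\Gamma$ is 2-Lipschitz. It has a Lipschitz gradient, with a constant depending on $n$, and $\Gamma\le1+\|x^n\|$. The derivative of $y_t$ in the direction $x$ is $y_t+O(1)$. Also, $\langle\nabla g(y),y\rangle\le2g(y)$ and $\|\nabla g\|\le2\sqrt g$. Thus $\langle\nabla\Gamma,x\rangle\le\Gamma+C$.

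For a leaf $b\in\{0,1\}^n$, let $\mathcal C_b$ be the cone of nonnegative vectors supported on its path. We claim that there is an absolute $c_1\in(0,1]$ such that
$$\text{each }x\in\mathcal C_b\text{ has a unit vector }e\in\mathcal C_b\text{ with }\langle\nabla\Gamma(x),e\rangle\ge c_1.\tag{7}$$

On $\mathcal C_b$, each $y_t$ has at most two nonzero entries, and the entry on the path is the larger. Every term of $\Gamma^2$ is nondecreasing in each path coordinate. Let $t_0<n$ be the largest index with $\|x^{t_0}\|\ge a_{t_0}$.

For $t_0<t<n$ we have $\|y_t\|\le2$. Thus, for every $t>t_0$, the squared derivative of $\Gamma^2$ in the $t$th path coordinate is at least $c$ times the $t$th term of $\Gamma^2$. The term with index $t_0+1$ is at least $ca_{t_0}^2$, and all earlier terms sum to at most $2a_{t_0}^2$. The path gradient of $\Gamma^2$ therefore has norm at least $c\Gamma$, which proves (7).

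Set $H=3+\lambda\|x\|^2/2-\Gamma$. For $\|x\|\ge\rho:=\sqrt{C/\lambda}$,
$$\langle\nabla H,x\rangle\ge H+\lambda\|x\|^2/4.\tag{8}$$
Fix an absolute $\lambda>0$ so small that $\lambda\rho\le c_1/4$. Note that $H\ge1$ whenever $\|x\|\ge2/\lambda$.

*The local losses.* Enumerate all $\bar K$-subsets of the loss indices as $A_1,\dots,A_n$, and draw $b$ uniformly. Loss $i$ *rejects* a node if that node differs from $b$ at some position $t$ with $i\in A_t$.

Let $d_i(x)$ be the distance to the cone of nonnegative vectors that vanish on the nodes rejected by $i$. Choose $0<\eta\le1/10$ so small that $\nabla\Gamma$ changes by at most $c_1/4$ over distance $\eta$. Define
$$f_i=\psi(H)-\frac\lambda2\|x\|^2+\frac{15N}{\bar K}\Big(\sqrt{\eta^2+d_i^2}-\eta\Big).$$
Then $\|\nabla f_i\|\le CN/\bar K$. The global loss is $L=\psi(H)+P$, where $P$ is convex, nonnegative and zero on $\mathcal C_b$. Its smoothness constant is finite and depends only on $N$ and $K$.

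Put $d_b={\rm dist}(x,\mathcal C_b)$. Each node off the path is rejected by at least $\bar K$ losses. Hence $d_i\le d_b$ and $\sum_id_i^2\ge\bar Kd_b^2$. Concavity of the square root and convexity of $P$ give
$$P\ge15\Big(\sqrt{\eta^2+d_b^2}-\eta\Big),\qquad d_b\|\nabla P\|\ge P,\qquad\langle\nabla P,x\rangle\ge P.\tag{9}$$

*The PL inequality.* If $\|x\|\ge2/\lambda$, then (8) and (9) give $\|\nabla L\|^2\ge\lambda L$.

If $\|x\|<2/\lambda$, then $\|\nabla H\|\le4$, and $\|\nabla L\|\ge c\psi'(H)$ in each of three cases:

- If $\|x\|\ge\rho$, this follows from (8) and (9).
- If $d_b\ge\eta$, then (9) gives $\|\nabla P\|\ge6$.
- Otherwise, apply (7) at the projection of $x$ onto $\mathcal C_b$. The resulting vector satisfies $\langle\nabla H(x),e\rangle\le-c_1/2$ and $\langle\nabla P(x),e\rangle\le0$.

It follows that $\|\nabla P\|\le C\|\nabla L\|$ on this ball. There we also have $\psi(H)\le C\psi'(H)^2$ and, by (9), $P\le C\|\nabla P\|^2$. Hence $\|\nabla L\|^2\ge cL$ everywhere. Coercivity gives $L^*=0$, and Assumption 3 holds with an absolute $\varrho$.

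*The gap.* The unscheduled losses form one of the sets $A_t$, and no scheduled loss depends on $b_t$. Given the observations and the other bits, $b$ is thus equally likely to be either of two different leaves.

If $\|\hat x^n\|\le1$, then $H\ge1$, so $L(\hat x)\ge1/2$ for both. Otherwise $d_b^2\ge1/2$ for at least one of them, and (9) gives $L(\hat x)\ge1/2$ for that leaf. Thus $\mathbb E L(\hat x)\ge1/4$. Multiplying by $\varrho/\varpi^2\ge c(\bar K/N)^2$ completes the proof. ∎
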